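\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\allowdisplaybreaks

\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\newcommand{\ee}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\EQ}{{\mathbb E}_{\mathbb Q}}
\newcommand{\VQ}{{\mathbb V}{\rm ar}_{\mathbb Q}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cP}{{\mathcal P}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Exact asymptotics on all timescales]{Exact asymptotics on all timescales for an\\ infinite-server system with overdispersed input}
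\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an initially empty infinite-server system whose arrival rate is driven by a light-tailed increasing L\'evy process. Heemskerk and Mandjes obtained the exact tail asymptotics of the number of jobs at time $1$ when the timescales of the arrivals and of the driving process are polynomially separated. We prove three results that hold uniformly over all ratios of these timescales. The first covers the levels above the mean for which the exponential twist stays away from the boundary of its domain; it provides error bounds and includes the lattice case. The second covers, under a regular variation condition, levels that are at least a fixed factor above the critical level at which the twist ceases to exist. The third concerns subcritical large-deviation levels and continuous service-time distributions $F$ with $0<F(1)<1$. It gives the exact asymptotics of the probability that the level is reached in a time window ending at $1$, and hence of the probability that a many-server system delays a job during $[0,1]$.

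\vspace{2mm}
\noindent{\sc AMS Subject Classification.} Primary: 60K25; 60F10. Secondary: 60G51.

\vspace{2mm}
\noindent{\sc Keywords.} Overdispersion $\circ$ Uniform exact asymptotics $\circ$ Big jump $\circ$ Overflow probability $\circ$ Many-server systems.
\end{abstract}

\maketitle

\section{Introduction}
Arrival counts in service systems tend to fluctuate more than a Poisson process allows. A tractable way to reproduce this overdispersion is to make the arrival rate random and to renew it at regular epochs \cite{HLM}. In the continuous-time version of this idea, jobs arrive according to $A(\psi B(\varphi t))$, with $A(\cdot)$ a unit-rate Poisson process and $B(\cdot)$ an independent, light-tailed, increasing L\'evy process. The product $n=\varphi\psi$ measures the volume of the traffic, and $\varphi$ the speed of the random environment. Let $N(t)$ be the number of jobs in an initially empty infinite-server system with this input and with service-time distribution $F$. For staffing purposes one wants to know $\xi(k):=\PP(N(1)\ge k)$ up to a factor $1+o(1)$.

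For the resampling model, Heemskerk, Kuhn and Mandjes \cite{HKM} found such exact asymptotics when the two timescales coincide. Heemskerk and Mandjes then analyzed the L\'evy model, first the arrival process \cite{HM1} and then the infinite-server system \cite{HM2}. The two theorems of \cite{HM2} are, to our knowledge, the strongest results on $\xi(k)$. They take $k=un$ with $u$ fixed. One covers the fast regime $\psi\le n^{-\ve}$, and the other covers the slow regime $n^{\ve}\le\psi\le n^{1-\ve}$ for non-lattice $B(\cdot)$. Neither has an error bound. Both need an exponential twist under which $N(1)$ has mean $k$, and such a twist can fail to exist, even when $B(\cdot)$ is a Gamma process. Moreover, they concern one point in time, whereas a system with finitely many servers is congested whenever the level is reached.

This paper contains three results. None of them restricts $\psi\in(0,\infty)$, and the only large parameter is $m:=\min\{k,\varphi\}$.
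\begin{itemize}
\item[$\circ$] Theorem \ref{T1} gives one formula for $\xi(k)$, valid from the mean up to any level at which the twist of $B(\cdot)$ stays away from the boundary of its domain. It contains both theorems of \cite{HM2}. Under Cram\'er's condition its relative error is $O(m^{-1/2})$, which improves to the optimal $O(1/m)$ in the large-deviation range. In the lattice case there is an explicit periodic correction. It disappears if $\varphi/\psi\to\infty$, and in general not otherwise.
\item[$\circ$] Theorem \ref{T2} covers levels at least a fixed factor above the critical level at which the twist ceases to exist, under a regular variation condition on the L\'evy measure. Here a single large batch of jobs is involved, and the asymptotics have a different form.
\item[$\circ$] Theorem \ref{T3} replaces the time point $1$ by an arbitrary window $[1-w,1]$. It assumes that $F$ is continuous with $0<F(1)<1$, and that $k$ lies in the large-deviation range of Theorem \ref{T1}. For $w=1$ it states that
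\[\PP\Big(\max_{0\le t\le1}N(t)\ge k\Big)\sim\frac{1-\ee^{-\omega}}{1-\ee^{\vt-\omega}}\,\xi(k),\]
where $\vt$ is the twist and $\omega$ solves an explicit equation. The left-hand side is exactly the probability that a system with $k-1$ servers delays or rejects a job during $[0,1]$.
\end{itemize}
We do not treat levels that approach the critical one, or time windows at supercritical levels.

Several ingredients are classical. The form of the approximation in Theorem \ref{T1} is that of H\"oglund's unification \cite{HOG} of the central limit theorem and the Bahadur--Rao theorem \cite{BR}; see \cite{CS} for first-order results on general sequences. A lattice version of the slow regime is discussed in \cite[Remark 3]{HM1}, but we know of no earlier description of the transition at $\varphi\asymp\psi$. Theorem \ref{T2} combines a twist at the boundary with the big-jump principle, as has been done for random walks and L\'evy processes \cite{DDS,DS}. Theorem \ref{T3} follows the localization idea of Pickands and Piterbarg \cite{PIT}; Chan \cite{CHAN} used a change of measure and local fields in this way for Poisson scan statistics. On the logarithmic scale, sample-path results for Cox/G/$\infty$ queues are in \cite{DGC}, and loss probabilities of many-server queues with renewal input are studied in \cite{BL}.

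Section \ref{S2} sets up the model and the change of measure. Sections \ref{S3} and \ref{S4} deal with the subcritical and the supercritical regime, and Section \ref{S5} with time windows. Section \ref{S6} contains examples.

\section{Model, scaling, and change of measure}\label{S2}
Let $\beta(\tau):=\log\EE\,\ee^{\tau B(1)}$ and $b:=\beta'(0)$. We assume that the L\'evy measure $\Pi$ of $B(\cdot)$ is non-zero and that $\mu:=\sup\{\tau:\beta(\tau)<\infty\}\in(0,\infty]$. The service times are i.i.d.\ and independent of the arrivals, and $\bar F:=1-F$. We take $F(0)=0$; this is no restriction, as deleting the jobs of length zero multiplies $B(\cdot)$ by a constant.

The {\it age} of a job that arrives at time $t\le1$ is $s=1-t$. Let $\Lambda$ be the image of the measure $\dd B(\varphi t)$ on $[0,1]$ under $t\mapsto1-t$. Given $\Lambda$, the pairs $(s,v)$ of ages and service times form a Poisson process with intensity $\psi\Lambda(\dd s)F(\dd v)$. We call the jobs with $v>s$ {\it survivors}. Their number $N:=N(1)$ is mixed Poisson with parameter $\psi X$, where $X:=\int_0^1\bar F\,\dd\Lambda$; this is the random variable studied in \cite{HM2}. We have $\log\EE\,\ee^{\tau X}=\varphi z(\tau)$, with
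\[z(\tau):=\int_0^1\beta(\tau\bar F(s))\,\dd s=a\tau+\int_0^\infty(\ee^{\tau x}-1)\,\nu(\dd x).\]
Here $a\ge0$, and $\nu\ne0$ is the image of $\Pi(\dd x)\,\dd s$ under $(x,s)\mapsto x\bar F(s)$, restricted to $(0,\infty)$. The function $z$ is finite for $\tau<\mu$ and infinite for $\tau>\mu$. With $c:=z'(0)$ we have $\EE N=cn$.

Throughout, $B(\cdot)$ and $F$ are fixed, while $\varphi,\psi>0$ and $k\in{\mathbb N}$ are free. The positive constants $C$ and $\delta$ may change from line to line. They may depend on $B(\cdot)$, on $F$ and on quantities declared to be fixed, but not on $\varphi$, $\psi$, $k$ or $w$. The symbols $O$, $o$, $\sim$ and $\asymp$ are uniform in the same sense, and refer to $m=\min\{k,\varphi\}\to\infty$.

For $\eta>0$ with $z(\eta)<\infty$, put
\[q:=\psi+\eta,\qquad \vt:=\log(q/\psi),\qquad I:=\vt k-\varphi z(\eta),\qquad \frac{\dd\QQ}{\dd\PP}:=\ee^{\vt N-\varphi z(\eta)}.\]
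Since $\EE(\ee^{\vt N}\,|\,\Lambda)=\ee^{\eta X}$, the probability measure $\QQ$ twists $X$ by $\eta$. Let $\Gamma_k$ be a sum of $k$ independent standard exponential variables, independent of everything else, and write $g_\theta(x):=\ee^{-\theta x}1\{x\ge0\}$.

\begin{lemma}\label{L1}
With $W:=X-\Gamma_k/q$,
\[\xi(k)=\ee^{-I}\Delta,\qquad\text{where}\quad \Delta:=\EQ\, g_\vt(N-k)=\EQ\, g_\eta(W).\]
\end{lemma}
\begin{proof}
The first expression for $\Delta$ follows from the definition of $\QQ$. For the second, the duality between Poisson and Gamma distributions gives $\xi(k)=\PP(X-\Gamma_k/\psi\ge0)$. Twisting $X-\Gamma_k/\psi$ by $\eta$ twists $X$ by $\eta$ and turns $\Gamma_k/\psi$ into $\Gamma_k/q$. The normalizing constant is $\ee^{\varphi z(\eta)}(1+\eta/\psi)^{-k}=\ee^{-I}$.
\end{proof}

In $W$ the two sources of randomness are independent summands, which is what allows us to treat all timescales at once. Both $\EQ N=k$ and $\EQ W=0$ are equivalent to
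\begin{equation}\label{FOC}
\varphi\,(\psi+\eta)\,z'(\eta)=k.
\end{equation}
As $\eta$ runs through $(0,\mu)$, the left-hand side increases from $cn$ to the {\it critical level}
\[k^\star:=\varphi\,(\psi+\mu)\,z'(\mu-)\in(0,\infty].\]
When \eqref{FOC} holds, concavity shows that
\begin{equation}\label{LEG}
I=\max_{\theta\ge0}\big\{\theta k-\varphi z(\psi(\ee^\theta-1))\big\}.
\end{equation}

\section{Subcritical regime}\label{S3}
In this section we only use that $z$ is the exponent of an increasing L\'evy process with non-zero L\'evy measure, and that it is finite on $(-\infty,\mu)$.

\begin{assumption}\label{A1}
For a fixed $\eta_0\in(0,\mu)$, we have $cn<k\le\varphi(\psi+\eta_0)z'(\eta_0)$.
\end{assumption}

Let $\eta\in(0,\eta_0]$ solve \eqref{FOC}. With $\phi$ the standard Normal density, define
\[\sigma^2:=\VQ W=\varphi z''(\eta)+\frac k{q^2},\qquad\zeta:=\eta\sigma,\qquad R(\zeta):=\int_0^\infty\ee^{-\zeta x}\phi(x)\,\dd x.\]
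Note that $R(\zeta)\asymp1/(1+\zeta)$, and that $\zeta R(\zeta)\to1/\sqrt{2\pi}$ as $\zeta\to\infty$. Our goal is to estimate the relative error $\cE:=\Delta/R(\zeta)-1$, in three steps.
\begin{itemize}
\item[$\circ$] An Edgeworth expansion of $W$ takes care of the low frequencies, uniformly in $\psi$.
\item[$\circ$] The high frequencies are damped either by $X$ or by $\Gamma_k/q$.
\item[$\circ$] In the lattice case both mechanisms can fail, and we compute the resulting correction.
\end{itemize}

\subsection{Analysis of the twisted distribution}
Put $\ell:=1+1/q$. On $[0,\eta_0]$ both $z'$ and $z''$ are bounded away from $0$ and $\infty$. Hence, by \eqref{FOC},
\begin{equation}\label{ORD}
k\asymp\varphi q,\qquad m\asymp\varphi/\ell,\qquad\sigma\asymp\ell\sqrt m,\qquad\zeta\asymp\eta\ell\sqrt m\le(1+\eta_0)\sqrt m.
\end{equation}
We say that $k$ is in the {\it large-deviation range} if, in addition to Assumption \ref{A1}, $u_0\le k/n\le u_1$ for fixed $u_1\ge u_0>c$. Write $h:=1+\psi$. Equation \eqref{FOC} reads $\ee^\vt z'(\eta)=k/n$. In this range we therefore have $\ee^\vt\le u_1/c$, $\vt\le\eta_0/\psi$ and $u_0-c\le C(\vt+\eta)\le Ch\vt$, so that
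\begin{equation}\label{LD}
\vt\asymp1/h,\qquad q\asymp\psi,\qquad m\asymp\varphi\eta\asymp n/h,\qquad\zeta\asymp\sqrt m.
\end{equation}

We return to the full range of Assumption \ref{A1}. Under $\QQ$, the characteristic function of $W$ is $\ee^{\Psi(t)}$, where
\[\Psi(t):=\varphi\big(z(\eta+\ii t)-z(\eta)\big)-k\log(1+\ii t/q).\]
For $j\in\{3,4,5\}$ and all real $t$, \eqref{ORD} gives
\[|\Psi^{(j)}(t)|\le\varphi z^{(j)}(\eta_0)+(j-1)!\,kq^{-j}\le C\varphi\ell^{j-1}\le Cm^{1-j/2}\sigma^j.\]
Thus the third and fourth cumulants of $W/\sigma$ satisfy $c_3=O(m^{-1/2})$ and $c_4=O(1/m)$. Moreover, $r(y):=\Psi(y/\sigma)+y^2/2$ obeys
\[|r(y)|\le C|y|^3m^{-1/2},\qquad r(y)=\tfrac16c_3(\ii y)^3+\tfrac1{24}c_4(\ii y)^4+O(|y|^5m^{-3/2}).\]
Fix $\delta_0>0$ such that $|r(y)|\le y^2/4$ for $|y|\le\delta_0\sqrt m$, and put $t_0:=\delta_0\sqrt m/\sigma\asymp1/\ell$. With $H_j$ the Hermite polynomials, let
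\[f:=\phi\cdot\big(1+\tfrac16c_3H_3+\tfrac1{24}c_4H_4+\tfrac1{72}c_3^2H_6\big),\]
and let $\hat f$ be its Fourier transform. From $|\ee^r-1-r-r^2/2|\le|r|^3\ee^{|r|}$ we obtain
\[|\ee^{\Psi(y/\sigma)}-\hat f(y)|\le Cm^{-3/2}(|y|^5+|y|^9)\,\ee^{-y^2/4},\qquad|y|\le\delta_0\sqrt m.\]
Esseen's smoothing inequality \cite[Section XVI.3, Lemma 2]{FEL} now yields, for every $T\in[t_0,\infty]$,
\begin{align}
\sup_x\Big|\QQ(W\le\sigma x)-\int_{-\infty}^xf\Big|&\le\frac1\pi\int_{-\sigma T}^{\sigma T}\frac{|\ee^{\Psi(y/\sigma)}-\hat f(y)|}{|y|}\,\dd y+\frac{24\sup|f|}{\pi\sigma T}\nonumber\\
&\le C\big(m^{-3/2}+\Omega(T)\big),\qquad\Omega(T):=\int_{t_0}^T|\ee^{\Psi(t)}|\,\frac{\dd t}t+\frac1{\sigma T}.\label{ESS}
\end{align}
By integration by parts, $\Delta$ differs from $\int_0^\infty\ee^{-\zeta x}f(x)\,\dd x$ by at most twice the supremum in \eqref{ESS}. Since $H_3(0)=0$,
\[\int_0^\infty\ee^{-\zeta x}f(x)\,\dd x=R(\zeta)+O\Big(\frac1{(1+\zeta)^2\sqrt m}+\frac1{(1+\zeta)m}\Big).\]
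Dividing by $R(\zeta)$ and using $1+\zeta\le C\sqrt m$, we conclude that
\begin{equation}\label{MAS}
|\cE|\le\frac C{(1+\zeta)\sqrt m}+C(1+\zeta)\,\Omega(T),\qquad T\in[t_0,\infty].
\end{equation}
If $\Omega(T)=O(m^{-3/2})$, then the second term is absorbed by the first.

\subsection{High frequencies}
Define $V(t):=\int(1-\cos tx)\,\nu(\dd x)$. We call $\nu$ {\it lattice} if it is concentrated on $d{\mathbb Z}$ for some $d>0$, and the largest such $d$ is its span. Otherwise $V(t)>0$ for all $t\ne0$. {\it Cram\'er's condition} is the stronger requirement $\liminf_{t\to\infty}V(t)>0$. It holds if $\nu$ has an absolutely continuous component. This is so if $\Pi$ has one, and also, for any $\Pi$, if $F$ has a positive continuous density on some subinterval of $(0,1)$. Because $\ee^{\eta x}\ge1$,
\[|\ee^{\Psi(t)}|\le\ee^{-\varphi V(t)}(1+t^2/q^2)^{-k/2}.\]

If $q\le1$, then $t_0\asymp q$, and for every $\nu$
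\[\Omega(\infty)\le\int_\delta^\infty(1+v^2)^{-k/2}\,\frac{\dd v}v=O(m^{-3/2}).\]
Now let $q>1$, so that $t_0\asymp1$, $m\asymp\varphi\asymp\sigma^2$ and $q\asymp h$.
\begin{itemize}
\item[$\circ$] Let $\nu$ be non-lattice. For large fixed $T$, the function $V$ is bounded away from zero on $[t_0,T]$, so that $\sqrt m\,\Omega(T)\le C/T+o(1)$ with $C$ independent of $T$. By \eqref{MAS}, $\cE\to0$. Under Cram\'er's condition we can take $T=m$, which gives $\Omega(T)=O(m^{-3/2})$.
\item[$\circ$] Let $\nu$ be arbitrary. If $\varphi\le q$ we use $\Omega(t_0)\le Cm^{-1/2}$. Suppose that $\varphi>q$. There is a $\delta_1>0$ such that $V(t)\ge\delta_1t^2$ for $|t|\le\delta_1$. Also, $\sqrt V$ is subadditive, since $2V(t)=\int|\ee^{\ii tx}-1|^2\nu(\dd x)$. If $t'$ minimizes $V$ over a closed interval of length $\delta_1$, it follows that $4V(t)\ge V(t-t')\ge\delta_1(t-t')^2$ on that interval. The integral of $\ee^{-\varphi V}$ over any interval of length $t_0$ is therefore at most $Cm^{-1/2}$. Using $k/q^2\asymp\varphi/q>1$ and Bernoulli's inequality,
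\[\Omega(\infty)\le\frac C{\sqrt m}\sum_{j\ge1}\Big(1+\frac{j^2t_0^2}{q^2}\Big)^{-k/2}\le\frac C{\sqrt m}\Big(1+\frac{t_0^2}{q^2}\Big)^{-k/4}\sum_{j\ge1}\frac{4q^2}{kj^2t_0^2}\le\frac C{\sqrt m}\,\ee^{-\delta\varphi/h}.\]
\end{itemize}
In all cases, then,
\begin{equation}\label{GEN}
|\cE|\le\frac C{(1+\zeta)\sqrt m}+C\,\frac{1+\zeta}{\sqrt m}\,\exp\Big(-\frac{\delta\varphi}{1+\psi}\Big).
\end{equation}

\subsection{The lattice correction}
Let $\nu$ have span $d$, so that $X\in a\varphi+d{\mathbb Z}$. Let $Z\in[0,d)$ be the residue of $a\varphi-\Gamma_k/q$ modulo $d$, and define
\begin{equation}\label{THE}
\Theta:=\frac{\eta d}{1-\ee^{-\eta d}}\,\EE\,\ee^{-\eta Z}\asymp1.
\end{equation}
We claim that $1+\cE=\Theta+o(1)$. It suffices to show this along parameter sequences on which $\eta$ converges in $[0,\eta_0]$ and $\varphi/h$ converges in $[0,\infty]$.
\begin{itemize}
\item[$\circ$] Suppose that $\varphi/h\to\infty$. Then $\cE\to0$ by \eqref{GEN}. Also $k\min\{1,q^{-2}\}\to\infty$, so the characteristic function of $\Gamma_k/q$ tends to zero at each $t\ne0$. Hence $Z$ converges to the uniform distribution on $[0,d)$, and $\Theta\to1$.
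\item[$\circ$] Suppose that $\varphi/h$ is bounded and $\eta\to0$. Then $\ell\to1$, so $\zeta=o(\sqrt m)$ by \eqref{ORD}, and $\cE\to0$ by \eqref{GEN}. Clearly $\Theta\to1$.
\item[$\circ$] Suppose that $\varphi/h$ is bounded and $\eta$ has a positive limit. Then $\Gamma_k/q$ has mean $k/q=\EQ X$ and bounded variance, so $\VQ X\sim\sigma^2$. On $[-\pi/d,\pi/d]$ the characteristic function of $X$ is bounded in modulus by $\ee^{-\varphi V(t)}\le\ee^{-\delta\varphi t^2}$. Fourier inversion and dominated convergence give
\[\sup_{x\in a\varphi+d{\mathbb Z}}\big|\sigma\,\QQ(X=x)-d\,\phi\big((x-k/q)/\sigma\big)\big|\to0.\]
Hence the random variables $\sigma\,\QQ(W=Z+jd\,|\,\Gamma_k)$ are uniformly bounded, and for each $j$ they converge in probability to $d/\sqrt{2\pi}$. Multiplying by $\ee^{-\eta(Z+jd)}$ and summing over $j\ge0$, we find that $\eta\sigma\sqrt{2\pi}\,\Delta=\Theta+o(1)$. As $\zeta\to\infty$, this is the claim.
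\end{itemize}

\subsection{Asymptotically exact result}
We have proved the following.

\begin{theorem}\label{T1}
Under Assumption \ref{A1}, $\xi(k)=\ee^{-I}R(\zeta)(1+\cE)$, where the following holds as $m\to\infty$, uniformly in $\varphi$, $\psi$ and $k$.
\begin{itemize}
\item[(i)] For every $\nu$, the error $\cE$ obeys \eqref{GEN}; in particular it is bounded.
\item[(ii)] If $\nu$ is non-lattice, then $\cE\to0$.
\item[(iii)] Under Cram\'er's condition, $\cE=O\big((1+\zeta)^{-1}m^{-1/2}\big)$. In the large-deviation range this is $O(1/m)$.
\item[(iv)] If $\nu$ is lattice, then $1+\cE\sim\Theta$, with $\Theta$ given by \eqref{THE}.
\end{itemize}
\end{theorem}

\begin{remark}
To recover the theorems of \cite{HM2}, let $k=un$ with $u>c$ fixed. Assumption \ref{A1} holds for all small $\psi$, and for all $\psi$ if $z'(\tau^\star)=u$ for some $\tau^\star<\mu$. By \eqref{LEG},
\[\frac In=\max_\theta\Big\{\theta u-\frac{z(\psi(\ee^\theta-1))}\psi\Big\},\qquad\frac I\varphi=\max_\tau\Big\{u\psi\log\Big(1+\frac\tau\psi\Big)-z(\tau)\Big\}.\]
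By the implicit function theorem, these are convergent power series in $\psi$ and in $1/\psi$, respectively, near zero. The exponents in \cite{HM2} are truncations of these series. Furthermore, $\zeta\sim(1-c/u)\sqrt{un}$ as $\psi\to0$, and $\zeta\sim\tau^\star\sqrt{\varphi z''(\tau^\star)}$ as $\psi\to\infty$. The fast regime thus follows from (i). The slow regime follows from (ii), because $\nu$ is non-lattice whenever $\Pi$ is. If $un$ is not an integer, one takes $k=\lceil un\rceil$, which adds a factor $\ee^{-\vt(k-un)}$.\hfill$\Diamond$
\end{remark}

\begin{remark}
The rate $1/m$ cannot be improved. Let $k=un$ and $x:=c/u$, and send $\psi\downarrow0$ with $n$ fixed. Then $m=k$, $N$ becomes Poisson with mean $xk$, and $\zeta^2\to k(1-x)^2$. In this limit, by Stirling's formula,
\[\Delta=\frac{k^k\ee^{-k}}{k!}\sum_{j\ge0}\frac{(xk)^j\,k!}{(k+j)!}=\frac1{(1-x)\sqrt{2\pi k}}\Big(1-\frac1{12k}-\frac x{(1-x)^2k}+O(k^{-2})\Big).\]
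Since $\sqrt{2\pi}\,\zeta R(\zeta)=1-\zeta^{-2}+O(\zeta^{-4})$, we get $k\cE\to(1-x)^{-1}-\frac1{12}>0$.

Neither can $\Theta$ be omitted. Let $\varphi/\psi\to\rho\in(0,\infty)$ and $k/n\to u=z'(\tau^\star)$ with $0<\tau^\star<\mu$. Then $(\Gamma_k-k)/q$ is asymptotically Normal with variance $u\rho$. Expanding in a Fourier series, with $t_j:=2\pi j/d$,
\[\Theta=\sum_{j\in{\mathbb Z}}\frac{\tau^\star}{\tau^\star+\ii t_j}\exp\Big(-\tfrac12u\rho\,t_j^2+\ii t_j\big(a\varphi-k/q\big)\Big)+o(1),\]
and the series is a non-constant periodic function of $a\varphi-k/q$.\hfill$\Diamond$
\end{remark}

\section{Supercritical regime}\label{S4}
We now turn to levels at which \eqref{FOC} has no solution.

\begin{assumption}\label{A2}
We have $\mu<\infty$, and on some half-line $\ee^{\mu x}\nu(\dd x)$ has a density $p$ that is regularly varying with index $-\alpha<-2$. For a fixed $\ve>0$, we have $k\ge(1+\ve)k^\star$.
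\end{assumption}

Here $z(\mu)$ and $z'(\mu):=z'(\mu-)$ are finite. We apply Lemma \ref{L1} with $\eta=\mu$. Then $\EQ W=-y$, where
\[y:=\frac{k-k^\star}{\psi+\mu},\qquad y\ge\ve z'(\mu)\,\varphi,\qquad qy\ge\frac\ve{1+\ve}\,k.\]
Under $\QQ$, $X$ is the value at time $\varphi$ of an increasing L\'evy process with L\'evy measure $\ee^{\mu x}\nu(\dd x)$. By the laws of large numbers for $X$ and $\Gamma_k$, we have $W/y\to-1$ in probability. Fix a small $\rho\in(0,1)$, and let $J$ be the number of jumps of this process on $[0,\varphi]$ that exceed $\rho y$. Its mean is at most $C\varphi\,yp(y)\le Cy^2p(y)\to0$. We split $\Delta$ according to $J$.

\begin{itemize}
\item[$\circ$] On $\{J\ge1\}$, write $g_\mu(W)$ as the sum of $g_\mu(W)/J$ over the $J$ big jumps. The Mecke formula \cite[Thm.\ 4.1]{LP} gives
\begin{align*}
\EQ\big(g_\mu(W);J\ge1\big)&=\varphi\int_{\rho y}^\infty p(x)\,\EQ\frac{g_\mu(W+x)}{J+1}\,\dd x\\
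&=\varphi\,p(y)\,\EQ\Big(\frac1{J+1}\int_0^\infty\frac{p(v-W)}{p(y)}\,1\{v-W>\rho y\}\,\ee^{-\mu v}\,\dd v\Big).
\end{align*}
By \cite[Thm.\ 1.5.2]{BGT}, $p(xy)/p(y)\to x^{-\alpha}$ uniformly in $x\ge\rho$. The variable inside the last expectation is therefore bounded, and it tends to $1/\mu$ in probability. So this part of $\Delta$ is $\sim\varphi\,p(y)/\mu$.

\item[$\circ$] On $\{J=0\}$, $X$ equals the variable $X_0$ obtained by deleting the big jumps. Thus
\[\EQ\big(g_\mu(W);J=0\big)\le\QQ\big(X_0\ge\varphi z'(\mu)+y/2\big)+\QQ\big(\Gamma_k\le k-qy/2\big).\]
By the Chernoff bound, the last term is at most $\exp(-(qy)^2/(8k))\le\ee^{-\delta y}$. For the first we argue as in \cite{FN}. Fix $\gamma\in(1,\min\{2,\alpha-1\})$, so that $\int x^\gamma\ee^{\mu x}\nu(\dd x)<\infty$, and define $\theta>0$ by $\ee^{\theta\rho y}=y^{\gamma-1}$. Since $(\ee^v-1-v)/v^\gamma$ is increasing, we have $\ee^{\theta x}-1-\theta x\le(x/(\rho y))^\gamma y^{\gamma-1}$ for $x\le\rho y$. Hence
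\[\log\EQ\,\ee^{\theta(X_0-\varphi z'(\mu))}\le C\varphi/y\le C,\]
and the first term is at most $C\ee^{-\theta y/2}=Cy^{-(\gamma-1)/(2\rho)}$. This is $o(p(y))$ if $\rho<(\gamma-1)/(2\alpha)$.
\end{itemize}
Together with Lemma \ref{L1}, the two estimates prove our second result.

\begin{theorem}\label{T2}
Under Assumption \ref{A2}, as $\varphi\to\infty$, uniformly in $\psi$ and $k$,
\[\xi(k)\sim\frac\varphi\mu\;p\Big(\frac{k-k^\star}{\psi+\mu}\Big)\,\Big(1+\frac\mu\psi\Big)^{-k}\ee^{\varphi z(\mu)}.\]
\end{theorem}

If $k\asymp k^\star$, the prefactor is of order $\varphi\,p(\varphi)$, which is regularly varying with index $1-\alpha<-1$. In the subcritical large-deviation range it is of order $m^{-1/2}$.

\section{Overflow during a time window}\label{S5}
For $w\in[0,1]$, define
\[\xi_w(k):=\PP\Big(\max_{1-w\le t\le1}N(t)\ge k\Big).\]

\begin{assumption}\label{A3}
The function $F$ is continuous on $[0,1]$, with $0<F(1)<1$. Assumption \ref{A1} holds, and $k$ is in the large-deviation range.
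\end{assumption}

We take $\eta$ as in Section \ref{S3}, and use \eqref{LD} throughout. Under $\QQ$, the jumps $(s,x)$ of $\Lambda$ have intensity $\varphi\,\ee^{\eta x\bar F(s)}\dd s\,\Pi(\dd x)$, and its drift is unchanged. Given $\Lambda$, the survivors and the other jobs form independent Poisson processes, with intensities $q\Lambda(\dd s)F(\dd v)$ on $\{v>s\}$ and $\psi\Lambda(\dd s)F(\dd v)$ on $\{v\le s\}$. Disjoint age intervals remain independent. The argument has the following structure.
\begin{itemize}
\item[$\circ$] Only the last $O(1/m)$ time units contribute.
\item[$\circ$] On that scale, $N(\cdot)$ seen backwards from time $1$ is close to a L\'evy process.
\item[$\circ$] The departures in the window depend on all of $\Lambda$, and hence on $N$. We can remove this dependence only outside an event of probability $o(1)$, whereas $\Delta$ is of order $m^{-1/2}$. We therefore split $[0,1]$ into halves: when one half behaves atypically, the other supplies the factor $m^{-1/2}$.
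\end{itemize}

\subsection{The local process}
Let $S_+(\cdot)$ be a Poisson process with rate
\begin{equation}\label{LAM}
\lambda:=n\int_0^1\beta'(\eta\bar F(v))\,F(\dd v)=\varphi\,\frac{\beta(\eta)-\beta(\eta\bar F(1))}{\ee^\vt-1}\asymp n.
\end{equation}
Independently, let $S_-(\cdot)$ be distributed as $r\mapsto A(qB_\eta(\varphi r))$, where $B_\eta(\cdot)$ has exponent $\beta(\eta+\cdot)-\beta(\eta)$. The L\'evy process $S:=S_+-S_-$ has exponent
\begin{equation}\label{KAP}
\kappa(\theta)=\lambda(\ee^\theta-1)+\varphi\big(\beta(\psi(\ee^{\vt-\theta}-1))-\beta(\eta)\big),\qquad\theta\ge0.
\end{equation}
This function is convex, with $\kappa(0)=0$, $\kappa(\infty)=\infty$ and $\kappa(\vt)=-\varphi\beta(\eta\bar F(1))\le-\delta m$. It thus has a unique positive zero $\omega$, and $\omega>\vt$. Define
\[\cH(w):=\EE\exp\Big(\vt\sup_{0\le r\le w}S(r)\Big)\ge1.\]
The process $S(\cdot)$ drifts to $-\infty$, and its upward jumps have size one. Optional stopping of the martingale $\ee^{\omega S(r)}$ gives $\PP(\sup_rS(r)\ge j)=\ee^{-\omega j}$ for $j\in{\mathbb N}$, so that
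\begin{equation}\label{HINF}
\cH(\infty)=\frac{1-\ee^{-\omega}}{1-\ee^{\vt-\omega}}.
\end{equation}
Let $L\ge0$. Cut $[L/m,\infty)$ into intervals of length $1/m$, and bound the increase of $S$ on each by that of $S_+$. As $\lambda(\ee^\vt-1)\le Cm$,
\begin{equation}\label{HT}
\cH(\infty)-\cH(L/m)\le\sum_{j\ge0}\ee^{\kappa(\vt)(L+j)/m}\,\ee^{\lambda(\ee^\vt-1)/m}\le C\ee^{-\delta L}.
\end{equation}
In particular, $\cH(\infty)\le C$.

\subsection{A local estimate}
For an interval $U\subset[0,1]$, let $N_U$ be the number of survivors with age in $U$. Its distribution is that of $N$ with $z$ replaced by $z_U(\tau):=\int_U\beta(\tau\bar F(s))\,\dd s$. If $F$ is not constant on $U$, then the L\'evy measure of $z_U$ is non-lattice. Indeed, otherwise there would be an $x>0$ with $x\bar F(s)\in d{\mathbb Z}$ for almost all $s\in U$, contradicting the continuity of $F$. In particular, Theorem \ref{T1}\,(ii) gives $\Delta\sim1/(\zeta\sqrt{2\pi})\asymp m^{-1/2}$.

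\begin{lemma}\label{L2}
Fix an interval $U$ of positive length, and let $G(j):=\EQ\,g_\vt(N_U-j)$ for $j\in{\mathbb Z}$. Then $\sup_jG(j)=O(m^{-1/2})$. If $F$ is not constant on $U$, then for every fixed $K$
\[\sup_j\sup_{|i|\le Kh}|G(j+i)-G(j)|=o(m^{-1/2}).\]
The same bounds hold if an arbitrary independent integer-valued variable is added to $N_U$.
\end{lemma}
\begin{proof}
The last claim follows from the others by conditioning. Put $j_0:=\EQ N_U=\varphi qz_U'(\eta)\asymp n$, and note that $\VQ N_U=j_0+\varphi q^2z_U''(\eta)\le Cmh^2$. If $|j-j_0|\ge hm^{4/5}$, then Chebyshev's inequality gives
\[G(j)\le\QQ\big(|N_U-j_0|\ge\tfrac12hm^{4/5}\big)+\exp\big(-\tfrac12\vt hm^{4/5}\big)=O(m^{-3/5}).\]
It therefore suffices to prove both bounds for arguments within $2hm^{4/5}$ of $j_0$.

For real $j$ in this range, let $\eta_j,\vt_j,I_j,\zeta_j$ be the quantities of Section \ref{S3} for the exponent $z_U$ and the level $j$. Fix $\eta_1\in(\eta_0,\mu)$. The function $\tau\mapsto\varphi(\psi+\tau)z_U'(\tau)$ equals $j_0$ at $\eta$, and its derivative is $\asymp\varphi h$ on $[0,\eta_1]$. Hence $\eta_j$ exists in $(0,\eta_1)$, and
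\[\eta_j-\eta=O(m^{4/5}/\varphi)=o(\eta).\]
It follows that $\vt_j-\vt=o(\eta/q)=o(1/h)$ and $\zeta_j\sim\zeta_{j_0}\asymp\sqrt m$. For integer $j$, Theorem \ref{T1} applied to $z_U$ gives
\[G(j)=\ee^{\vt j-\varphi z_U(\eta)}\,\PP(N_U\ge j)=\ee^{-e_j}R(\zeta_j)(1+\cE_j),\qquad e_j:=I_j-\vt j+\varphi z_U(\eta).\]
Here $\cE_j=O(1)$, and $\cE_j=o(1)$ if $F$ is not constant on $U$. By \eqref{LEG}, $e_j\ge0$ and $\dd e_j/\dd j=\vt_j-\vt=o(1/h)$. Both bounds follow.
\end{proof}

\subsection{Reduction to short windows}
For $0\le t\le t'\le1$, let $N^+$ be the sum of $N(t)$ and the number of arrivals in $(t,t']$. It dominates $N(\cdot)$ on $[t,t']$. Since $b\tau\le\beta(\tau)\le C\tau$ on $[0,\eta_0]$ and $\bar F(1)>0$,
\[\log\EE\,\ee^{\vt N^+}=\varphi\int_0^t\beta(\eta\bar F(s))\,\dd s+\varphi(t'-t)\beta(\eta)\le\varphi z(\eta)-\delta m(1-t)+Cm(t'-t).\]
Let $\QQ^+$ have density proportional to $\ee^{\vt N^+}$ with respect to $\PP$. Then, for every event $\cB$,
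\begin{equation}\label{CELL}
\PP(N^+\ge k,\,\cB)\le\ee^{-I-\delta m(1-t)+Cm(t'-t)}\;\EE_{\QQ^+}\big(g_\vt(N^+-k);\cB\big).
\end{equation}
Let $U$ be a fixed interval of positive length contained in $[0,t]$. Under $\QQ^+$, the contribution to $N^+$ of the jobs arriving in $t-U$ has the $\QQ$-distribution of $N_U$. It is independent of the input (environment, arrivals and their service times) outside $t-U$. If $\cB$ depends only on that input, then Lemma \ref{L2} gives
\begin{equation}\label{HALF}
\EE_{\QQ^+}\big(g_\vt(N^+-k);\cB\big)\le Cm^{-1/2}\,\QQ^+(\cB).
\end{equation}

Now cover $[0,1-L/m]$ by the intervals with $t'=1-(L+j)/m$ and $t=(t'-1/m)^+$, $j\ge0$, and apply \eqref{CELL} with $\cB$ the sure event. If $t\ge\frac12$ we use \eqref{HALF} with $U=[0,\frac12]$. If $t<\frac12$ we use $g_\vt\le1$ and $\ee^{-\delta m(1-t)/2}\le Cm^{-1/2}$. Summing over $j$, and recalling that $\xi(k)\asymp\ee^{-I}m^{-1/2}$,
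\begin{equation}\label{XT}
0\le\xi_w(k)-\xi_{L/m}(k)\le C\ee^{-\delta L}\,\xi(k),\qquad L/m\le w\le1.
\end{equation}
The constants in \eqref{HT} and \eqref{XT} do not depend on $L$.

\subsection{Analysis of short windows}
\begin{lemma}\label{L3}
For fixed $L$, we have $\xi_w(k)/\xi(k)=\cH(w)+o(1)$, uniformly in $w\le L/m$.
\end{lemma}
\begin{proof}
Fix $\ve\in(0,1)$. In this proof $C$ may depend on $L$ but not on $\ve$. Note that $nw\le Ch$.

\vspace{1mm}\noindent{\it Step 1: pathwise bounds.} For $x\in\{0,w\}$ and $r\le w$, let $D_x(r)$ be the number of departures in $[1-r,1]$ of jobs with age larger than $x$. A job present just before time $1-r$ has age larger than $r$, and it is either a survivor or leaves in $[1-r,1]$. Hence
\[D_w(r)-N_{[0,r]}\le N((1-r)-)-N\le D_0(r)-N_{[0,r]}.\]
Almost surely $N(\cdot)$ does not jump at $1-w$ or $1$. With $M_x:=\max_{r\le w}(D_x(r)-N_{[0,r]})$, we thus have
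\begin{equation}\label{SAND}
\PP(N+M_w\ge k)\le\xi_w(k)\le\PP(N+M_0\ge k).
\end{equation}

\vspace{1mm}\noindent{\it Step 2: the departure intensity is almost deterministic.} Fix $x\in\{0,w\}$ and work under $\QQ$. Put $f_r(s):=F(s)-F(s-r)$, so that $\int_0^1f_r\le r$ and $\sup_{[0,1]}f_w=o(1)$. Given $\Lambda$ and the survivors, $D_x(\cdot)$ is a Poisson process with mean function
\[Y(r):=\psi\int_{(x,1]}f_r\,\dd\Lambda.\]
We may therefore write $D_x(r)=\cP(0,Y(r)]$, with $\cP$ a unit-rate Poisson point process on ${\mathbb R}$ that is independent of $\Lambda$ and of the survivors. By Fubini's theorem, the uniform continuity of $F$ and \eqref{LAM},
\[\EQ Y(r)=n\int_0^1F(\dd v)\int_{[v,v+r]\cap[x,1]}\beta'(\eta\bar F(s))\,\dd s=\lambda r+o(h),\qquad r\le w.\]
Write $Y=Y_1+Y_2$, where $Y_1$ collects the ages below $\frac12$ and $Y_2$ the others. Each $Y_i$ is non-decreasing, its mean is Lipschitz with constant $Cn$, and
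\[\VQ Y_i(r)\le\psi^2\varphi\,\beta''(\eta_0)\int_0^1f_w^2=o(h^2).\]
Chebyshev's inequality on a grid of $O(1/\ve)$ points, combined with monotonicity, shows that the events
\[\cB_i:=\Big\{\sup_{r\le w}|Y_i(r)-\EQ Y_i(r)|>\ve h/3\Big\},\qquad i=1,2,\]
satisfy $\QQ(\cB_i)=o(1)$. Outside $\cB_1\cup\cB_2$, and for large $m$, we have $|Y(r)-\lambda r|\le\ve h$ for all $r\le w$. Then $M^-\le M_x\le M^+$, where
\[M^\pm:=\max_{r\le w}\Big(\cP\big(0,(\lambda r\pm\ve h)^+\big]-N_{[0,r]}\Big).\]
Both $M^\pm$ lie between $0$ and $\bar P:=\cP(-\ve h,\lambda w+\ve h]$. This variable is Poisson with mean at most $Ch$, so that $\EQ\ee^{2\vt\bar P}\le C$.

\vspace{1mm}\noindent{\it Step 3: the exceptional events are negligible.} For the upper bound in \eqref{SAND}, take $[t,t']=[1-w,1]$ in \eqref{CELL}. Then $N^+=N+D_0(w)\ge N+M_0$ and $\dd\QQ^+/\dd\QQ\le\ee^{\vt D_0(w)}$. Since $\psi(\ee^{2\vt}-1)\le C\eta$ and $\sup f_w=o(1)$,
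\[\log\EQ\,\ee^{2\vt D_0(w)}=\varphi\int_0^1\Big(\beta\big(\eta\bar F+\psi(\ee^{2\vt}-1)f_w\big)-\beta(\eta\bar F)\Big)\dd s\le C\varphi\eta w\le C.\]
By Cauchy--Schwarz, $\QQ^+(\cB_i)=o(1)$. Once $w<\frac14$, we can apply \eqref{HALF} to $\cB_1$ with $U=[\frac12,\frac34]$, and to $\cB_2$ with $U=[0,\frac14]$. This gives
\[\PP(N+M_0\ge k,\,\cB_i)=o(\ee^{-I}m^{-1/2}).\]
For the lower bound, we apply Lemma \ref{L2} to the half of $[0,1]$ on which $\cB_i$ does not depend:
\[\EQ\big(\ee^{-\vt(N-k)};N+M^-\ge k,\,\cB_i\big)\le\EQ\big(\ee^{\vt\bar P}g_\vt(N+\bar P-k);\cB_i\big)\le Cm^{-1/2}\,\QQ(\cB_i).\]
With $\Delta^\pm:=\EQ(\ee^{-\vt(N-k)};N+M^\pm\ge k)$, it now follows from \eqref{SAND} that
\begin{equation}\label{PM}
\Delta^--o(m^{-1/2})\le\ee^I\xi_w(k)\le\Delta^++o(m^{-1/2}).
\end{equation}

\vspace{1mm}\noindent{\it Step 4: factorization.} The variable $N_{(w,1]}$ is independent of $(M^\pm,N_{[0,w]})$. With $G(j):=\EQ\,g_\vt(N_{(w,1]}-j)$, we thus have
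\[\Delta^\pm=\EQ\big(\ee^{\vt M^\pm}G(k-M^\pm-N_{[0,w]})\big),\qquad\Delta=\EQ\,G(k-N_{[0,w]}).\]
For large $m$, the interval $(w,1]$ contains a fixed interval on which $F$ is not constant. So both bounds of Lemma \ref{L2} apply to $G$. By Markov's inequality, $\QQ(\bar P+N_{[0,w]}>Kh)\le C/K$. By Cauchy--Schwarz, replacing the argument of $G$ by $k$ therefore changes each expectation by at most $(CK^{-1/2}+o(1))m^{-1/2}$. Since $K$ is arbitrary and $\Delta\asymp m^{-1/2}$,
\begin{equation}\label{FAC}
\Delta^\pm/\Delta=\EQ\,\ee^{\vt M^\pm}+o(1).
\end{equation}

\vspace{1mm}\noindent{\it Step 5: comparison with $S(\cdot)$.} The process $r\mapsto N_{[0,r]}$ can be obtained from $S_-(\cdot)$ by thinning. First keep each jump of $B_\eta(\varphi\,\cdot)$ of size $y$ at time $s$, along with its jobs, with probability $\ee^{-\eta yF(s)}$. Then keep each remaining job at time $s$ with probability $\bar F(s)$. The expected number of jobs removed from $[0,w]$ is
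\[q\varphi\int_0^w\big(\beta'(\eta)-\bar F(s)\beta'(\eta\bar F(s))\big)\,\dd s\le CnwF(w)=o(h).\]
For either sign, realize $S_+(r)$ as $\cP(\pm\ve h,\lambda r\pm\ve h]$. Uniformly in $r$, this differs from $\cP(0,(\lambda r\pm\ve h)^+]$ by at most a Poisson variable with mean $\ve h$. In this coupling, $M:=\sup_{r\le w}S(r)$ satisfies $M\le\bar P$ and $\EQ|M^\pm-M|\le\ve h+o(h)$. From
\[|\ee^{\vt M^\pm}-\ee^{\vt M}|\le\ee^{\vt\bar P}\min\{1,\vt|M^\pm-M|\}\]
and Cauchy--Schwarz, we get $|\EQ\,\ee^{\vt M^\pm}-\cH(w)|\le C\sqrt\ve+o(1)$. Combine this with \eqref{PM} and \eqref{FAC}, and let $\ve\downarrow0$.
\end{proof}

\subsection{Asymptotically exact result}
Lemma \ref{L3}, \eqref{HT} and \eqref{XT} show that, for every fixed $L$,
\[\sup_{0\le w\le1}\Big|\frac{\xi_w(k)}{\xi(k)}-\cH(w)\Big|\le C\ee^{-\delta L}+o(1).\]
Letting $L\to\infty$ proves the first part of the next theorem. The second part follows from \eqref{HINF} and \eqref{HT}.

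\begin{theorem}\label{T3}
Under Assumption \ref{A3}, as $m\to\infty$, uniformly in $\varphi$, $\psi$, $k$ and $w\in[0,1]$,
\[\xi_w(k)\sim\cH(w)\,\xi(k)\sim\cH(w)\,\frac{\ee^{-I}}{\eta\sigma\sqrt{2\pi}}.\]
If $mw\to\infty$, and in particular if $w=1$, then
\[\xi_w(k)\sim\frac{1-\ee^{-\omega}}{1-\ee^{\vt-\omega}}\,\frac{\ee^{-I}}{\eta\sigma\sqrt{2\pi}},\]
where $\omega$ is the positive zero of \eqref{KAP}.
\end{theorem}

Consider an initially empty system with $k-1$ servers and the same input, in which a job starts service on arrival if a server is free. It coincides with the infinite-server system until $N(\cdot)$ first reaches $k$ or more. Hence $\xi_1(k)$ is the probability that it delays or rejects at least one job during $[0,1]$, whatever the size of the waiting room and the order of service.

\begin{remark}
Let $\psi\to0$ and $k/n\to u>c$. Then $\ee^\vt\to u/c$ and
\[\kappa(\theta)/n\to bF(1)(\ee^\theta-1)-b\,(u/c)(1-\ee^{-\theta}),\]
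so that $\ee^\omega\to u/(cF(1))$. In the fast regime we therefore have
\begin{equation}\label{FAST}
\frac{\xi_1(k)}{\xi(k)}\to\frac{1-F(1)\,c/u}{1-F(1)},
\end{equation}
which is large when few service times exceed the horizon.\hfill$\Diamond$
\end{remark}

\section{Examples}\label{S6}
As in the numerical experiments of \cite{HM2}, we let $B(\cdot)$ be the Gamma process with $\beta(\tau)=-\log(1-\tau)$. Then $\mu=1$ and $\Pi(\dd x)=x^{-1}\ee^{-x}\dd x$, so that Cram\'er's condition holds for every $F$.

\subsection{Exponentially distributed jobs}
Take $\bar F(s)=\ee^{-2s}$ and $k=n$. Then
\[z'(\tau)=\frac{\beta(\tau)-\beta(\tau\ee^{-2})}{2\tau},\qquad c=\tfrac12(1-\ee^{-2}),\]
and $z'(\tau^\star)=1$ for $\tau^\star\approx0.832$. Theorems \ref{T1} and \ref{T3} apply for all $\psi$, and \eqref{FOC} and \eqref{LAM} give $\lambda=2k\ee^{-\vt}$.

As $\psi\to0$, \eqref{FAST} shows that $\xi_1(k)/\xi(k)$ tends to approximately $4.6$. As $\psi\to\infty$, we have $\psi\vt\to\tau^\star$ and
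\[\kappa(\theta/\psi)/\varphi\to2\theta-\log\Big(1+\frac\theta{1-\tau^\star}\Big).\]
The positive zero of this limit is $\omega^\star\approx0.945$, and the ratio tends to $\omega^\star/(\omega^\star-\tau^\star)\approx8.3$. In both regimes the one-point probability understates the risk of congestion considerably.

\subsection{Weibull distributed jobs}
Take $\bar F(s)=\exp(-s^\gamma)$ with $0<\gamma<1$. Although $\beta'(1-)=\infty$, we have
\[z'(1)=\int_0^1\frac{\dd s}{\exp(s^\gamma)-1}<\infty.\]
So no twist with mean $un$ exists when $u>(1+1/\psi)z'(1)$. The measure $\ee^x\nu(\dd x)$ has density
\[p(x)=\frac1x\int_0^1\exp\big(-x(\ee^{s^\gamma}-1)\big)\,\dd s\sim\Gamma(1+1/\gamma)\,x^{-1-1/\gamma},\qquad x\to\infty,\]
as follows from the substitution $s=tx^{-1/\gamma}$ and dominated convergence. Theorem \ref{T2} applies with $\alpha=1+1/\gamma$. As $\varphi\to\infty$, uniformly in $\psi>0$ and $k\ge(1+\ve)\varphi(1+\psi)z'(1)$,
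\[\xi(k)\sim\Gamma(1+1/\gamma)\,\varphi\,\Big(\frac k{1+\psi}-\varphi z'(1)\Big)^{-1-1/\gamma}\Big(\frac\psi{1+\psi}\Big)^k\ee^{\varphi z(1)}.\]
The transition is caused by the behavior of $F$ near zero, and the tail of the service times plays no part in it.

\end{document}
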